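# ON THE GAIN FROM NONLINEAR PRINCIPAL COMPONENTS UNDER CONVEXITY

Claude

*Autonomous unpublished manuscript*

Koyak showed that transforming the coordinates of a Gaussian vector cannot reduce the variance left unexplained by its first $k$ principal components. We prove an approximate form of this theorem for every distribution that is convex in Borell's sense with tail index $\nu>2$. The class contains all log-concave laws and the multivariate $t$ laws with finite variance. The residual variance of $2k-1$ linear components is at most $C\tau^2$ times that of $k$ components of the transformed variables. Here $\tau$ measures how far into the tails the transformations place their variance, and $C$ depends only on $\nu$. No smoothness or monotonicity is assumed, and neither the number of variables nor their correlation matrix enters the constant. The factor $\tau^2$ is of the right order, and a constant free of $k$ requires proportionally more linear components. Related bounds are given for the generalized variance and for curved surfaces satisfying a packing condition.

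*AMS subject classifications.* 62H20, 62H25, 52A40.

*Key words and phrases.* Maximal correlation, optimal transformation, dimensionality reduction, log-concavity, convex measure.

## 1. Introduction.

Let $\mathbf X=(X_1,\dots,X_M)'$ have coordinates with mean 0 and variance 1. Write $g_k(\mathbf X)$ for the sum of the $k$ largest eigenvalues of its correlation matrix. Then

$$r_k(\mathbf X)=M-g_k(\mathbf X)\tag{1.1}$$

is the variance that $k$ principal components leave unexplained. We put $r_k=0$ for $k\ge M$. Let $\Phi$ be the set of measurable transformations $\phi(\mathbf X)=(\phi_1(X_1),\dots,\phi_M(X_M))'$ whose coordinates again have mean 0 and variance 1. Koyak (1987) measured the internal dependence of $\mathbf X$ by

$$g_k^*(\mathbf X)=\sup_{\phi\in\Phi}g_k(\phi(\mathbf X)),\tag{1.2}$$

the population criterion of principal components with optimal scaling. His main theorem is that, for Gaussian $\mathbf X$,

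$$r_k(\mathbf X)\le r_k(\phi(\mathbf X))\qquad\text{for all }k\text{ and all }\phi\in\Phi.\tag{1.3}$$

For $M=2$ this is the classical evaluation of the Gaussian maximal correlation [see Lancaster (1969)].

Inequality (1.3) guarantees that the method will not find low-dimensional structure in a cloud that has none. Koyak considered whether it extends to other spherically symmetric laws and noted that, as an exact statement, it does not. This leaves open how badly it can fail. Transformations can gain a great deal when the data are curved or fall into clusters. Can they gain much when the data form a single convex cloud? The question is most pressing for large $M$, where a small gain on each pair of variables might accumulate.

Later work on (1.3) has relied on special structure. De Leeuw (1988) proved stationarity results when all bivariate regressions can be linearized. Feizi and Tse (2017) obtained (1.3), as Koyak had, from Hermite expansions and the majorization theorem of Bapat and Sunder (1985). Guo and Zhang (2022) treated the two extreme eigenvalues for pairwise Gaussian variables and certain sums of independent variables. Buja (1990) analyzed non-Gaussian examples with $M=2$. A general convex distribution has no comparable expansion.

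We work with the class $\mathcal C_\nu$, $\nu>2$, of laws on $\mathbf R^n$ having a density $V^{-(n+\nu)}$ with $V$ convex. The size of a transformation is measured by

$$\tau_j^2=E[(1+X_j^2)\phi_j^2(X_j)],\qquad \tau(\phi)=\max_j\tau_j.\tag{1.4}$$

Thus $\tau_j$ is roughly the number of standard deviations from the mean at which $\phi_j$ has its variance. Our main result, Theorem 4.1, gives

$$r_{2k-1}(\mathbf X)\le C\,\tau(\phi)^2\,r_k(\phi(\mathbf X))\tag{1.5}$$

whenever $\mathbf X\in\mathcal C_\nu$ and $\tau(\phi)<\infty$, with $C$ depending only on $\nu$. For log-concave $\mathbf X$, $\tau(\phi)$ grows at most logarithmically in the kurtosis of the transformed variables. Examples show that $\tau^2$ cannot be replaced by a function of smaller order, and that $2k-1$ cannot be replaced by $k+o(k)$.

The main new ingredient, proved in Section 3, is an inequality for one transformed variable conditioned on arbitrarily many others. Section 4 combines it with a column selection theorem and with the solution of Bourgain's slicing problem by Klartag and Lehec (2025). Section 5 treats the other generalization raised in Koyak's discussion, in which the fitted subspace is replaced by a curved surface.

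## 2. Mathematical framework.

Fix $\nu>2$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line. Recall the least-squares description

$$r_k(\xi)=\min_{\mathcal F}\sum_{j=1}^M\operatorname{dist}^2(\xi_j,\mathcal F),\tag{2.1}$$

where $\mathcal F$ ranges over spaces of random variables of dimension at most $k$ and distance is taken in $L_2$. A random vector is *isotropic* if it has mean zero and identity covariance.

We write $h$ for differential entropy and $H$ for discrete entropy. We will use repeatedly that, for $Y\in\mathbf R^m$,

$$E\operatorname{Cov}(Y|Z)\preceq\eta I\quad\text{implies}\quad h(Y|Z)\le\tfrac m2\log(2\pi e\eta).\tag{2.2}$$

**DEFINITION 2.1** [Borell (1975)]. A random vector belongs to $\mathcal C_\nu$ if, on the affine hull of its support, it has a density proportional to $V^{-(n+\nu)}$. Here $n$ is the dimension of that hull, and $V$ is convex and lower semicontinuous with values in $(0,\infty]$.

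The choice $V(x)=(1+|x|^2/\nu)^{1/2}$ gives the multivariate $t$ law. Log-concave laws belong to every $\mathcal C_\nu$, so for them all our constants are absolute. We need the following known results.

**PROPERTY 1.** (a) [Borell (1975); Brascamp and Lieb (1976).] If $V$ is positive and convex on $\mathbf R^a\times\mathbf R^b$ and $\beta>b$, then
$$x\mapsto\Big(\int V(x,z)^{-\beta}dz\Big)^{-1/(\beta-b)}$$
is convex. Hence $\mathcal C_\nu$ is closed under affine maps. Likewise, marginals of log-concave functions are log-concave.

(b) [Borell (1974); Guédon (1999).] For a real log-concave variable $\xi$, any two of the quantities $(E|\xi|^a)^{1/a}$, $a>-1$, $a\ne0$, are comparable, with constants depending only on the two orders.

(c) [Klartag and Lehec (2025), Theorem 1.2 and inequality (6), building on Guan (2024).] A log-concave vector in $\mathbf R^n$ with nonsingular covariance $\Sigma$ has entropy at least $\frac12\log\det\Sigma-C_0n$, with $C_0$ absolute.

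The entropy formulation of the slicing problem, and its connection with convex measures, are studied in Bobkov and Madiman (2011). We transfer Property 1(c) to $\mathcal C_\nu$ by the standard device of writing a convex law as a ratio.

**LEMMA 2.1.** *Let $X\in\mathcal C_\nu$ have a density on $\mathbf R^n$, and put $\beta=n+\nu$. Let $\zeta$ be an independent gamma variable with shape $\beta$ and scale 1. Set $T=\zeta/V(X)$ and $W=TX$. Then $(W,T)$ is log-concave. If $V$ is scaled so that $ET=1$, then*

$$ET^{-1-\nu/2}\le C,\qquad E[1/V(X)]=1/\beta,\qquad EV(X)\le C\beta.\tag{2.3}$$

**PROOF.** The density of $(W,T)$ is proportional to $t^{\nu-1}\exp\{-tV(w/t)\}$, and $tV(w/t)$ is jointly convex. This proves log-concavity. It also shows that $T$ has density proportional to $t^{\nu-1}q(t)$, where $q$ is the density of a positive log-concave variable $T_0$.

By Property 1(b), $ET^a=ET_0^{\nu-1+a}/ET_0^{\nu-1}$ is comparable to $(ET_0)^a$ for each fixed $a>-\nu$. Since $ET=1$ and $1+\nu/2<\nu$, both $ET^{-1-\nu/2}$ and $ET^{-1}$ are at most $C$. Finally, independence gives $ET=\beta E[1/V(X)]$ and $ET^{-1}=EV(X)/(\beta-1)$. □

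**PROPOSITION 2.1.** *If $X\in\mathcal C_\nu$ is isotropic in $\mathbf R^n$, then $h(X)\ge-Cn$.*

**PROOF.** Take $(W,T)$ from Lemma 2.1, with $ET=1$. Choose $b$ so that $W-bT$ is uncorrelated with $T$. Let $a$ and $S$ be the mean and covariance of $W-bT$.

Since $X-b=(W-bT)/T$, Hölder's inequality, (2.3) and Property 1(b) give, for every $\theta$,
$$|\theta|^2\le E[\theta'(X-b)]^2\le CE[\theta'(W-bT)]^2=C\theta'(S+aa')\theta.$$
Also, $\theta'(W-bT)$ is the product of $\zeta$ and a variable independent of $\zeta$. Conditioning on $\zeta$ shows that $\theta'S\theta\ge(\theta'a)^2/\beta$. Therefore $a'S^{-1}a\le\beta$, and
$$\det S\ge\frac{\det(S+aa')}{1+\beta}\ge c^n.$$
Now $E\log T\le0$, so
$$h(X)\ge h(X|T)=h(W|T)-nE\log T\ge h(W,T)-h(T).$$
The covariance of $(W,T)$ has determinant $\operatorname{Var}(T)\det S$. Property 1(c) and the bound $h(T)\le\frac12\log(2\pi e\operatorname{Var}T)$ finish the proof. □

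## 3. Transforming a single variable.

For jointly Gaussian $(Y,Z)$, no standardized function of $Y$ can be predicted from $Z$ better than $Y$ itself. We seek a substitute for this fact that does not deteriorate with the dimension of $Z$.

Let $(Y,Z)\in\mathcal C_\nu$, with $Y$ real, $EY=0$ and $EY^2=1$. Let $p$ and $F$ be the density and distribution function of $Y$. We use the logistic scale
$$y(u)=F^{-1}\Big(\frac{e^u}{1+e^u}\Big),\qquad\sigma(u)=y'(u).$$
The first lemma rests on a familiar concavity property of the density-quantile function [see Bobkov (2007)].

**LEMMA 3.1.** (a) *The functions $\log p(y(u))$ and $\log\sigma(u)$ are Lipschitz, with constants $3/2$ and $1$, respectively.*

(b) *$\sigma(u)\le6+|y(u)|$ for all $u$.*

(c) *If $1/8\le F(s)\le7/8$, then $|s|\le3$ and $p(s)\ge(\sup p)/23$.*

**PROOF.** Write $p=V^{-(1+\nu)}$ with $V$ convex, and let $q(v)=p(F^{-1}(v))^{\nu/(\nu+1)}$. Then $q'(v)=-\nu V'(F^{-1}(v))$, so $q$ is positive and concave on $(0,1)$. Consequently
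$$-v\le v(1-v)\frac{q'(v)}{q(v)}\le1-v,\qquad q(v)\ge\min(v,1-v)\sup q.$$

Put $v=e^u/(1+e^u)$. The derivative of $\log p(y(u))$ is $(1+1/\nu)v(1-v)q'/q$, which is at most $3/2$ in absolute value. Since $\sigma=v(1-v)/p(y(u))$, the derivative of $\log\sigma$ lies between $-v-(1-v)/\nu$ and $1-v+v/\nu$. This proves (a). Part (c) follows from the lower bound on $q$ and Chebyshev's inequality.

For (b), the median satisfies $|y(0)|\le1$, and Chebyshev's inequality gives $y(1)\le2$. By (a), $y(1)-y(0)\ge(1-e^{-1})\sigma(0)$, so $\sigma(0)\le5$. Since $|\sigma'|\le\sigma=y'$, we have $\sigma(u)\le\sigma(0)+|y(u)-y(0)|$. □

Put $\delta^2=E\operatorname{Var}(Y|Z)$ and suppose that $\delta>0$. After discarding affinely redundant coordinates of $Z$, we may assume that $(Y,Z)$ has a joint density $f$. The sets
$$I(z,t)=\{y:f(y,z)>t\},\qquad t>0,$$
are intervals. Define

$$G(a,b)=\int\min\{f(a,z),f(b,z)\}\,dz.\tag{3.1}$$

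For $a\le b$, this is the Lebesgue measure of the set of $(z,t)$ with $[a,b]\subset I(z,t)$. In particular $G(a,a)=p(a)$. The maximum of two convex functions is convex, so Property 1(a) shows that

$$G^{-1/(1+\nu)}\text{ is convex on }\mathbf R^2.\tag{3.2}$$

The dimension of $Z$ has disappeared from (3.2). We first find one interval on which $G$ is large.

**LEMMA 3.2.** *There are $w\in[c\delta,1]$ and $s_*\in[-4,4]$ such that*
$$G(s_*-w/2,\,s_*+w/2)\ge(\sup p)/69.$$

**PROOF.** For $x\ge0$ let
$$Q(x)=\int G(s,s+x)\,ds=\iint(|I(z,t)|-x)_+\,dz\,dt.$$
Then $Q\le Q(0)=1$, and $Q^{-1/\nu}$ is convex by Property 1(a).

For almost every $z$, the intervals $I(z,t)$ are bounded and nested. The closures of the nonempty ones therefore have a common point. Bounding the conditional variance by the second moment about that point gives

$$\delta^2\le\frac13\iint|I(z,t)|^3\,dz\,dt=\int_0^\infty2xQ(x)\,dx.\tag{3.3}$$

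If $Q(w)<1/2$, convexity gives $Q(x)\le\{1+(2^{1/\nu}-1)x/w\}^{-\nu}$ for $x\ge w$. Because $\nu>2$, (3.3) then yields $\delta^2\le Cw^2$. Hence $Q(w)\ge1/2$ for $w=c\delta$, provided $c\le1$ is small enough.

Since $G(s,s+w)\le p(s)$, the set where $1/8\le F(s)\le7/8$ contributes at least $1/4$ to $Q(w)$. That set has probability $3/4$, so it contains a point $s$ with $G(s,s+w)\ge p(s)/3$. Take $s_*=s+w/2$ and apply Lemma 3.1(c). □

The proof of the next theorem carries this interval toward the tails by convexity. It uses the auxiliary variable of slice sampling [Neal (2003)]. The passage from local overlap to a global inequality is in the spirit of Lovász and Simonovits (1993).

**THEOREM 3.1.** *Let $(Y,Z)\in\mathcal C_\nu$, with $Y$ real and standardized and $Z$ of any finite dimension. Suppose that $E\phi(Y)=0$, $E\phi^2(Y)=1$ and $\tau^2=E[(1+Y^2)\phi^2(Y)]<\infty$. Then*

$$E\operatorname{Var}(\phi(Y)|Z)\ge c\,\tau^{-2}\,E\operatorname{Var}(Y|Z).\tag{3.4}$$

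**PROOF.** We may assume that $\delta>0$ and that $Z$ is not constant. Take $w$ and $s_*$ from Lemma 3.2, and put
$$B=6\tau,\qquad\eta=\frac{w}{32B},\qquad y_i=y(i\eta),\qquad J_i=[y_{i-1},y_{i+1}].$$
The set $N=\{i\in\mathbf Z:|y_i|\le B\}$ consists of consecutive integers and contains 0. We claim that

$$G(y_{i-1},y_{i+1})\ge p(y_i)/69,\qquad i\in N.\tag{3.5}$$

Fix $i\in N$, and write $\sigma=\sigma(i\eta)$ and $\lambda=\sigma/(8B)$. As $B\ge6$, Lemma 3.1(b) gives $\lambda\le1/4$. Define $\tilde y$ by $y_i=\lambda s_*+(1-\lambda)\tilde y$. Then
$$|\tilde y-y_i|=\frac{\lambda}{1-\lambda}|y_i-s_*|\le\sigma/3.$$
By Lemma 3.1(a), $|y(i\eta\pm1)-y_i|\ge(1-e^{-1})\sigma$. So $\tilde y$ lies between $y(i\eta-1)$ and $y(i\eta+1)$, and $p(\tilde y)\ge e^{-3/2}p(y_i)$.

The point $(y_i-\lambda w/2,\,y_i+\lambda w/2)$ is a convex combination of $(s_*-w/2,\,s_*+w/2)$ and $(\tilde y,\tilde y)$. By (3.2), the value of $G$ there is at least
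$$\min\{(\sup p)/69,\ p(\tilde y)\}\ge p(y_i)/69.$$
Moreover $|y_{i\pm1}-y_i|\le(e^\eta-1)\sigma\le2\eta\sigma=\lambda w/2$. Shrinking an interval cannot decrease $G$, so (3.5) follows.

Next, given $(Y,Z)$, let $L$ be uniform on $(0,f(Y,Z))$. Then $Y$ is uniform on $I(Z,L)$ given $(Z,L)$. Almost every point belongs to at most two of the $J_i$. Hence
$$\begin{aligned}E\operatorname{Var}(\phi(Y)|Z)&\ge E\operatorname{Var}(\phi(Y)|Z,L)\\&=\iint\min_a\int_{I(z,t)}(\phi-a)^2\,dy\,dz\,dt\\&\ge\frac12\sum_{i\in N}G(y_{i-1},y_{i+1})\min_a\int_{J_i}(\phi-a)^2\,dy.\end{aligned}$$
On $J_i$ we have $p\le e^{3/2}p(y_i)$. Together with (3.5), this gives

$$E\operatorname{Var}(\phi(Y)|Z)\ge c\sum_{i\in N}v_i,\qquad v_i=\min_a\int_{J_i}(\phi-a)^2p\,dy.\tag{3.6}$$

It remains to add up these local variances. Let $\pi_i$ be the probability of the cell $[y_i,y_{i+1}]$. Let $m_i$ be the conditional mean of $\phi(Y)$ on that cell, and $e_i$ the integral of $(\phi-m_i)^2p$ over it. The analysis of variance identity reads
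$$v_i=e_{i-1}+e_i+\frac{\pi_{i-1}\pi_i}{\pi_{i-1}+\pi_i}(m_i-m_{i-1})^2.$$
By the choice of scale, $\pi_i$ is within absolute factors of $\eta e^{-|i|\eta}$. For $i>0$,
$$e^{-i\eta/2}(m_i-m_0)=\sum_{j=1}^ie^{-(i-j)\eta/2}\,e^{-j\eta/2}(m_j-m_{j-1}),$$
and a similar identity holds for $i<0$. Young's convolution inequality therefore gives the discrete Hardy inequality
$$\sum_{i\in N\cup(N-1)}e^{-|i|\eta}(m_i-m_0)^2\le(1-e^{-\eta/2})^{-2}\sum_{j\in N}e^{-|j|\eta}(m_j-m_{j-1})^2.$$
Let $A$ be the event that $Y\in\bigcup_{i\in N}J_i$. We conclude that

$$E[(\phi(Y)-m_0)^2;A]\le C\eta^{-2}\sum_{i\in N}v_i.\tag{3.7}$$

Outside $A$ we have $|Y|>B$ almost surely. Thus $P(A^c)\le1/36$ and $E[\phi^2;A^c]\le1/36$. By the Cauchy–Schwarz inequality, $|E[\phi;A]|=|E[\phi;A^c]|\le1/36$. The left side of (3.7) is consequently at least
$$E[\phi^2;A]-\frac{E[\phi;A]^2}{P(A)}\ge\frac12.$$
Combining this with (3.6) and $\eta\ge c\delta/\tau$ proves (3.4). □

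## 4. Measuring association: The convex case.

The principal components of $\phi(\mathbf X)$ are nonlinear functions of all the variables, and conditioning on them would destroy convexity. The following result lets us condition on a few of the original variables instead.

**LEMMA 4.1** [Guruswami and Sinop (2012)]. *Let $\xi_1,\dots,\xi_M$ be standardized random variables, and let $k\le s\le M$. There is a set $S$ of $s$ indices such that*
$$\sum_{j=1}^M\operatorname{dist}^2(\xi_j,\operatorname{span}\{\xi_i:i\in S\})\le\frac{s+1}{s-k+1}\,r_k(\xi).$$

They state this for the columns of a matrix, and only the inner products of the columns matter.

Lemma 4.1 and Theorem 3.1 will show that $\mathbf X$ can be predicted well from $\mathbf X_S$, possibly by a nonlinear rule. To return to linear components we need a conditional form of Proposition 2.1. Its proof uses two results from convex geometry, in which $|\cdot|$ denotes volume in the appropriate dimension.

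**PROPERTY 2.** (a) [Pisier (1989), Corollary 7.16.] For every symmetric convex body $D\subset\mathbf R^n$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, $D$ is covered by $e^{Cn/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by $e^{Cn/t}$ translates of $tD$.

(b) [Rudelson (2000), Theorem 1.] If $K\subset\mathbf R^n$ is a convex body and $L$ is an $m$-dimensional subspace, then
$$|(K-K)\cap L|\le(Cn/m)^m\sup_x|K\cap(x+L)|.$$

Comparing sections with projections through such an ellipsoid is an established technique; see Giannopoulos and Milman (2014) and Klartag and Lehec (2025).

**LEMMA 4.2.** *If $X=(Y,Z)\in\mathcal C_\nu$ is isotropic in $\mathbf R^n$ and $Y\in\mathbf R^m$, then*
$$h(Y|Z)\ge m\log\{c(m/n)^4\}.$$

**PROOF.** The case $m=n$ is Proposition 2.1, so let $\varepsilon=m/n<1$. Scale $V$ as in Lemma 2.1, and put $\bar V=EV(X)$. The set $K=\{V\le2\bar V\}$ is a convex body of probability at least $1/2$.

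Let $P$ be an orthogonal projection of rank $m$, and let $\alpha\ge1/2$ be the probability that $PX\in PK$. Splitting the entropy according to this event gives
$$h(PX)\le\log2+\alpha\log|PK|+(1-\alpha)\frac m2\log\frac{2\pi e}{1-\alpha}.$$
The last term is at most $Cm$. Proposition 2.1 therefore implies $|PK|\ge c^m$.

Apply Property 2(a) to $D=K-K$ with $t=1/\varepsilon$. Let $P$ project onto the $m$ shortest axes of $\mathcal E$, and let $L=\mathbf R^m\times\{0\}$. Then $|P\mathcal E|\le|\mathcal E\cap L|$. Among parallel sections of the symmetric body $D$, the central one is largest. The two coverings thus give
$$c^m\le|PD|\le(Ct)^m|\mathcal E\cap L|\le(Ct^2)^m|D\cap L|.$$
By Property 2(b), some section $K_0=\{y:(y,z_0)\in K\}$ satisfies

$$|K_0|\ge(c\varepsilon^3)^m.\tag{4.1}$$

Let $f$ and $f_Z$ be the densities of $X$ and $Z$. For $x=(y,z)$ and $y_0\in K_0$, convexity gives
$$V((1-\varepsilon)x+\varepsilon(y_0,z_0))\le V(x)+2\varepsilon\bar V.$$
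Integrating over $y_0$, we obtain
$$f_Z((1-\varepsilon)z+\varepsilon z_0)\ge\varepsilon^m|K_0|f(x)\exp\{-2\beta\varepsilon\bar V/V(x)\}.$$
Put $Z_\varepsilon=(1-\varepsilon)Z+\varepsilon z_0$. Taking expected logarithms and using (2.3) gives
$$E\log f_Z(Z_\varepsilon)\ge m\log\varepsilon+\log|K_0|-h(X)-Cm.$$
On the other hand, nonnegativity of relative entropy gives
$$E\log f_Z(Z_\varepsilon)\le-h(Z_\varepsilon)=-h(Z)-(n-m)\log(1-\varepsilon)\le-h(Z)+m.$$
The lemma follows from these two inequalities and (4.1). □

**LEMMA 4.3.** *Let $\mathbf X\in\mathcal C_\nu$ have standardized coordinates. If $S$ has $s\le\ell$ elements, then*
$$\sum_{j=1}^ME\operatorname{Var}(X_j|\mathbf X_S)\ge c\Big(\frac{\ell-s+1}{\ell+1}\Big)^8r_\ell(\mathbf X).$$

**PROOF.** Write $\mathbf X=AZ+BY$, where $(Y,Z)$ is an isotropic linear image of $\mathbf X$ and the coordinates of $Z$ span the same space as those of $\mathbf X_S$. Put $m=\ell-s+1$. If $Y$ has fewer than $m$ coordinates, then $r_\ell(\mathbf X)=0$.

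Otherwise, let $\eta$ be the $m$th smallest eigenvalue of $\Sigma=E\operatorname{Cov}(Y|Z)$. Let $Y_0$ consist of the components of $Y$ along the $m$ lowest eigenvectors. The vector $(Y_0,Z)$ is isotropic and has dimension at most $\ell+1$. Lemma 4.2 and (2.2) give $\eta\ge c\{m/(\ell+1)\}^8$.

Let $\Pi$ project onto the $m-1$ lowest eigenvectors. Then $\Sigma\succeq\eta(I-\Pi)$, so
$$\sum_jE\operatorname{Var}(X_j|\mathbf X_S)=\operatorname{trace}B\Sigma B'\ge\eta E|\mathbf X-AZ-B\Pi Y|^2.$$
The approximation $AZ+B\Pi Y$ uses at most $s+m-1=\ell$ factors. By (2.1), the last expectation is at least $r_\ell(\mathbf X)$. □

**THEOREM 4.1.** *Let $\mathbf X\in\mathcal C_\nu$, $\nu>2$, have standardized coordinates, and let $\phi\in\Phi$ have $\tau(\phi)<\infty$. For $1\le k\le\ell$,*

$$r_\ell(\mathbf X)\le C\,\tau(\phi)^2\Lambda^9\,r_k(\phi(\mathbf X)),\qquad\Lambda=\frac{\ell+1}{\ell-k+1},\tag{4.2}$$

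*where $C$ depends only on $\nu$. In particular, (1.5) holds.*

**PROOF.** We may assume that $\ell<M$. Take $s=\lfloor(k+\ell)/2\rfloor$, so that both $s-k+1$ and $\ell-s+1$ are at least $(\ell-k+1)/2$. Apply Lemma 4.1 to $\xi=\phi(\mathbf X)$. Every linear combination of the selected $\phi_i(X_i)$ is a function of $\mathbf X_S$. Using Theorem 3.1 and then Lemma 4.3, we get
$$\begin{aligned}2\Lambda\,r_k(\phi(\mathbf X))&\ge\sum_jE\operatorname{Var}(\phi_j(X_j)|\mathbf X_S)\\&\ge c\,\tau(\phi)^{-2}\sum_jE\operatorname{Var}(X_j|\mathbf X_S)\\&\ge c\,\tau(\phi)^{-2}\Lambda^{-8}r_\ell(\mathbf X).\end{aligned}$$
For $\ell=2k-1$ we have $\Lambda=2$. □

The generalized variance admits a similar bound, with no shift of index. Let $\mathbf R$ and $\mathbf U(\phi)$ be the correlation matrices of $\mathbf X$ and $\phi(\mathbf X)$.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1,*
$$\det\mathbf U(\phi)\ge c^M\det\mathbf R\prod_{j=1}^M\tau_j^{-2}.$$

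**PROOF.** Assume that $\mathbf R$ is nonsingular. The determinant of $\mathbf U(\phi)$ is the product of the residual variances in the successive linear regressions of its variables. By Theorem 3.1 and (2.2), the $j$th of these is at least
$$E\operatorname{Var}(\phi_j(X_j)|X_1,\dots,X_{j-1})\ge c\,\tau_j^{-2}\exp\{2h(X_j|X_1,\dots,X_{j-1})\}.$$
The conditional entropies sum to $h(\mathbf X)$, and Proposition 2.1 gives $h(\mathbf X)\ge\frac12\log\det\mathbf R-CM$. □

Theorem 4.1 also applies when the convex distribution is latent. Let $g_k^*(\cdot\,;\kappa)$ denote the supremum in (1.2) over transformations with all fourth moments at most $\kappa$.

**COROLLARY 4.1.** (a) *If $\mathbf X\in\mathcal C_\nu$ has standardized coordinates bounded by $B$ in absolute value, then*
$$M-g_k^*(\mathbf X)\ge cB^{-2}r_{2k-1}(\mathbf X).$$

(b) *Let $\mathbf X$ be log-concave and standardized, and let $\tilde X_j=f_j(X_j)$ for Borel functions $f_j$. Then*

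$$M-g_k^*(\tilde{\mathbf X};\kappa)\ge\frac{c\,r_{2k-1}(\mathbf X)}{\log^2(e\kappa)}.\tag{4.3}$$

*If the $f_j$ are one-to-one and $\kappa$ exceeds an absolute constant, the left side is also at most $r_k(\mathbf X)$.*

(c) *In (b), suppose that each $\tilde X_j$ is categorical, with all category probabilities at least $\alpha$. Then (4.3) holds for the unrestricted measure $g_k^*(\tilde{\mathbf X})$, with $\kappa=1/\alpha$.*

**PROOF.** In (a), $\tau^2\le1+B^2\le2B^2$. In (b), the exponential tails of a standardized log-concave variable give
$$E[X_j^2\phi_j^2]\le t^2+\{\kappa E[X_j^4;|X_j|>t]\}^{1/2}\le t^2+C\kappa^{1/2}e^{-ct}.$$
Hence $\tau\le C\log(e\kappa)$. The upper bound is obtained by inverting the $f_j$, since $EX_j^4\le C$. In (c), every standardized transformation has $\phi_j^2\le1/\alpha$, so its fourth moment is at most $1/\alpha$. □

We now show that both departures from the Gaussian inequality (1.3) are necessary.

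**EXAMPLE 4.1** (The factor $\tau^2$). Fix $b\ge2$ and let $T$ be large. Constants in this example may depend on $b$. Give $\mathbf X\in\mathbf R^b$ the log-concave density proportional to $e^{-x_1}$ on the cone
$$0\le x_1\le T,\qquad|x_j-x_1|\le1-x_1/T,\quad j=2,\dots,b.$$
As $T\to\infty$, its moments converge to those of $(S,S+U_2,\dots,S+U_b)$. Here $S$ is exponential, the $U_j$ are uniform on $(-1,1)$, and all are independent. The eigenvalues of $\mathbf R$ therefore stay bounded away from zero.

Let $\psi(x)=(1-|x-T+2|)_+$ and $q=e^{-T}T^{1-b}$. The density of $X_1$ is proportional to $e^{-s}(1-s/T)^{b-1}$, so
$$P(X_1\ge T-4)\le Cq,\qquad\operatorname{Var}\psi(X_1)\ge cq.$$
If $X_1<T-4$, every $\psi(X_j)$ vanishes. Otherwise $|X_j-X_1|\le4/T$. Thus $E[\psi(X_j)-\psi(X_1)]^2\le Cq/T^2$.

Let $\phi_j$ be the standardized version of $\psi(X_j)$. Then $E(\phi_j-\phi_1)^2\le C/T^2$, and so $r_1(\phi(\mathbf X))\le C/T^2$. The standardized $X_j$ are bounded by $CT$, which gives $\tau\le CT$. The fourth moments of the $\phi_j$ are at most $\kappa=C/q$, and $\log\kappa\le CT$.

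Now take $b=3$ and join $k$ independent copies. Then
$$r_{2k-1}(\mathbf X)\ge ck,\qquad r_k(\phi(\mathbf X))\le Ck/T^2.$$
For every $k$, therefore, the orders $\tau^2$ in (1.5) and $\log^2\kappa$ in (4.3) are exact. In particular, no such bound holds for unrestricted transformations of all log-concave laws. A single copy has $\det\mathbf U(\phi)\le CT^{-2(b-1)}$. As $b$ is arbitrary, the exponent 2 in Theorem 4.2 cannot be lowered uniformly in $M$ either.

**EXAMPLE 4.2** (The additional components). Let $\mathbf X$ be uniform on a centered ball in $\mathbf R^d$, $d\ge2$, scaled to be isotropic. Let $\phi_j$ be the standardized square of $X_j$. Since $\operatorname{Var}X_j^2=(2d+2)/(d+4)\ge1$, Property 1(b) gives $\tau\le C$. The squares are proportional to the first $d$ coordinates of a Dirichlet$(\frac12,\dots,\frac12,1)$ vector, so their correlations equal $-1/(d+1)$. The smallest eigenvalue of $\mathbf U(\phi)$ is then $2/(d+1)$.

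Join $2a$ independent copies, and take $k=2a(d-1)$ and $\ell=k+a-1$. Then
$$\Lambda=2d-1,\qquad r_\ell(\mathbf X)=a+1,\qquad r_k(\phi(\mathbf X))=\frac{4a}{d+1}.$$
The ratio of the residuals exceeds $\Lambda/8$. A constant free of $k$ is thus possible only if $\ell-k$ is at least proportional to $k$. By (4.2), any fixed positive proportion is enough.

## 5. Curved surfaces and joint transformations.

In the approaches of McDonald (1967) and Hastie and Stuetzle (1989), the variables are left alone and the fitted subspace is allowed to bend. Some condition is needed to exclude space-filling surfaces. We use the packing condition that underlies Assouad dimension.

**DEFINITION 5.1.** Let $A\ge1$. A nonempty set $\Gamma\subset\mathbf R^M$ is *$(A,k)$-regular* if, whenever $0<\varepsilon\le\rho$, no closed ball of radius $\rho$ contains more than $(A\rho/\varepsilon)^k$ points of $\Gamma$ at mutual distances at least $\varepsilon$.

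An affine subspace of dimension $k$ is $(3,k)$-regular. Its image under a bi-Lipschitz map of distortion $L$ is $(3L,k)$-regular, and a union of $2^k$ such images is $(6L,k)$-regular.

The proof below uses reverse water-filling from rate-distortion theory. For related bounds on log-concave sources, see Marsiglietti and Kostina (2018).

**THEOREM 5.1.** *If $\mathbf X\in\mathcal C_\nu$ has standardized coordinates and $\Gamma$ is $(A,k)$-regular, then*
$$r_{4k}(\mathbf X)\le CA^2\,E\operatorname{dist}^2(\mathbf X,\Gamma).$$

**PROOF.** Put $\rho^2=r_{4k}(\mathbf X)$. It is enough to show that $\varepsilon\ge c\rho/A$ whenever $0<\varepsilon\le\rho$ and $\varepsilon^2\ge E\operatorname{dist}^2(\mathbf X,\Gamma)$.

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\mathbf R$. At $\theta=\rho^2/(4k)$ we have $\sum_i\min(\lambda_i,\theta)\ge\rho^2$. Indeed, the first $4k$ terms suffice if $\lambda_{4k}\ge\theta$, and the remaining terms suffice otherwise. Decrease $\theta$ until the sum equals $\rho^2$. Put $m=\lceil\rho^2/(2\theta)\rceil$, so that $m\ge2k$.

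At most $2m$ principal components have $\lambda_i>\theta$. Form $Z$ by adding to each of them independent Gaussian noise of variance $\lambda_i\theta/(\lambda_i-\theta)$. Let $\hat{\mathbf X}$ be the best linear predictor of $\mathbf X$ from $Z$. The covariance of $\mathbf X-\hat{\mathbf X}$ has eigenvalues $\min(\lambda_i,\theta)$. We may therefore write
$$\mathbf X=\hat{\mathbf X}+BY,\qquad\operatorname{trace}B'B=\rho^2,\qquad B'B\preceq\theta I,$$
where $Y$ is isotropic, uncorrelated with $Z$, and of dimension at least $m$.

Take a maximal $\varepsilon$-separated subset of $\Gamma$, and let $U$ be a point of it nearest to $\mathbf X$. Then $E|\mathbf X-U|^2\le4\varepsilon^2$ and $E|U-\hat{\mathbf X}|^2\le9\rho^2$. Let $J$ be the least nonnegative integer with $|U-\hat{\mathbf X}|\le2^J\rho$. Since $P(J>j)\le9\cdot4^{-j}$, both $EJ$ and $H(J)$ are bounded. Given $Z$ and $J$, regularity leaves at most $(A2^J\rho/\varepsilon)^k$ possible values of $U$. Hence

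$$H(U|Z)\le k\log(CA\rho/\varepsilon).\tag{5.1}$$

Let $\eta$ be the $m$th smallest eigenvalue of $\Sigma=E\operatorname{Cov}(Y|Z,U)$. Let $Y_0$ consist of the components of $Y$ along the $m$ lowest eigenvectors. The vector $(Y_0,Z)$ is a linear function of the Gaussian noise and of at most $3m$ linear forms in $\mathbf X$. By Proposition 2.1 and the data processing inequality, its relative entropy from the Gaussian law with the same mean and covariance is at most $Cm$. As $Y_0$ is isotropic and uncorrelated with $Z$, it follows that $h(Y_0|Z)\ge-Cm$.

Now (2.2) and (5.1) give
$$\frac m2\log(2\pi e\eta)\ge h(Y_0|Z)-H(U|Z)\ge-Cm-k\log(CA\rho/\varepsilon).$$
Since $2k\le m$, we obtain $\eta\ge c\varepsilon/(A\rho)$. Finally,
$$4\varepsilon^2\ge\operatorname{trace}B\Sigma B'\ge\eta\{\rho^2-(m-1)\theta\}\ge\eta\rho^2/2\ge c\varepsilon\rho/A.\qquad\square$$

This covers a class of joint transformations. Let $\psi$ be a bijection of $\mathbf R^M$ with
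$$|x-x'|\le|\psi(x)-\psi(x')|\le L|x-x'|.$$
The preimage of a $k$-dimensional affine subspace is $(3L,k)$-regular. Hence $k$ principal components of the covariance matrix of $\psi(\mathbf X)$ leave a residual variance of at least $cL^{-2}r_{4k}(\mathbf X)$.

## 6. Discussion.

Theorem 4.1 gives a way to interpret a large gain from optimal scaling at the population level. Suppose that $k$ transformed components leave far less residual variance than $2k-1$ linear ones. Then, for fixed $\nu$, at least one of the following holds:

(i) The distribution is not in $\mathcal C_\nu$, as happens with strongly curved or clustered data.

(ii) Some transformation places its variance far out in a tail.

The theorem can also be applied to the subvector of variables with moderate $\tau_j$, since deleting variables cannot increase $r_k$. A few extreme transformations therefore do not affect the conclusion for the others.

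Koyak discusses an example, attributed to Stone, in which two-valued transformations produce perfect correlation by exploiting a gap in the support. Theorem 3.1 is a quantitative statement that convexity excludes such gaps. It applies directly to the response transformation in the ACE method of Breiman and Friedman (1985), with any number of predictors. Ascolani, Lavenant and Zanella (2024) obtained different lower bounds for conditional variances, assuming strong log-concavity and smoothness, with constants that involve a condition number. Such a dependence would be costly here, because the interesting correlation matrices are nearly singular.

Theorems 4.1 and 5.1 cannot be merged without a further assumption. Let $X_j=F+U_j$, with $F$ uniform on $(-2,2)$, the $U_j$ uniform on $(-1/(2M),1/(2M))$, and all independent. The indicators of $X_j>j/M$ are nonincreasing in $j$. Their standardized vector therefore takes $M+1$ values $\gamma_0,\dots,\gamma_M$, with $|\gamma_a-\gamma_b|^2$ comparable to $|a-b|$. These values form a $(C,2)$-regular set, which fits the transformed data exactly. Yet $\mathbf X$ is log-concave, $\tau$ is bounded, and $r_\ell(\mathbf X)>0$ for every $\ell<M$.

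Our bounds concern unexplained variance, and they do not control the ratio $g_k^*/g_k$ when both explained proportions are small. The numerical constants have not been evaluated. The best exponent of $\Lambda$ in (4.2) lies between 1 and 9, and we have not determined it. Nor have we determined how quickly the factor $\tau^2$ can be reduced when $\ell$ is much larger than $k$.
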